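\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dvc}{d_{\mathrm{vc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Bayes Risk Lower Bounds for Realizable Models\\ by Counting Labelings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the Nokleby--Beirami lower bound on the
Bayes risk of realizable VC classes, with the same hypotheses and the same
constant. Once the training inputs and the random seed are fixed, a learner has
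only one possible output per labeling. Summing over these outputs and applying
Jensen's inequality once replaces the rate-distortion and mutual information
analysis of the original proof. The original proof also applies its sensitivity
hypothesis to estimators that the hypothesis does not cover. We close this gap
with a coupling across the posterior median, which extends the bound from plug-in
classifiers to all classifiers at no cost. The bound for noisy labels follows
from the same two steps.
\end{abstract}

\section{Introduction}

A basic question in learning theory is whether worst-case rates describe typical
problems. For a realizable class of VC dimension $\dvc$, the minimax error from
$n$ samples has order $\dvc/n$, but a target drawn from a fixed prior might be
much easier to learn. \citet{NB21} limit how much easier it can be. If the
classifier is sensitive to each of its $d_w$ parameters, they show that the Bayes
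risk is at least an explicit multiple of $(\dvc/n)^{\dvc/d_w}$.

Two lines of work bear on this result. The first bounds Bayes risk through
information measures. \citet{HKS94} relate learning curves to information gain
and VC dimension, \citet{XR20} bound the minimum excess risk from above, and
\citet{NBC16} and \citet{HMKB21} obtain lower bounds from rate-distortion theory.
General lower bounds in terms of other information measures are given by
\citet{CGZ16} and \citet{EVG23}. The proof of \citet{NB21}, which is the only
earlier proof of their bound known to us, belongs to this line. It introduces a
rate-distortion function $R(D)$ and bounds it using the Shannon lower bound and a
maximum entropy problem. It then evaluates the mutual information between sample
and parameter by the chain rule, bounds the resulting entropy by Sauer's lemma,
and joins the two halves with the data processing inequality.

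The second line is older and combinatorial. \citet{BI91} and \citet{Long95} prove
fixed-distribution PAC lower bounds by comparing the number of hypotheses a
learner can output with the number needed to approximate the class. Such counting
is well suited to a uniform prior and a single accuracy level.

Here we show that counting also yields the Nokleby--Beirami bound exactly, for a
general prior. It suffices to center an exponential weight, instead of a ball, at
each possible output.

\subsection{Summary of Contributions}

Sections~\ref{sect:setup} and~\ref{sect:main} give the setting and the theorem.
Section~\ref{sect:count} contains the counting argument, which consists of one
integral and one use of Jensen's inequality. This step replaces the whole
information-theoretic chain described above. No optimization over encoders or
over error distributions remains, and mutual information is never introduced.
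Section~\ref{sect:median} supplies a step that is missing from the original proof,
and in doing so removes the restriction to plug-in classifiers.
Section~\ref{sect:noise} deduces the bound for noisy labels. Like the original, our
proof uses Sauer's lemma, which we prove in Appendix~\ref{app:sauer}.
Appendix~\ref{app:rd}, which the main proof does not use, discusses the
intermediate bound on $R(D)$.

The individual devices are classical. Comparing a density with an exponential
weight through Jensen's inequality is Gibbs' inequality. It underlies the Shannon
lower bound, and \citet{KV18} apply it directly to quantizers. The coupling in
Section~\ref{sect:median} combines the two-point argument of \citet{LeCam73} with
antithetic sampling. It is a variant of the fact that an independent posterior
sample has at most twice the optimal risk \citep{HKS94}. Our contribution is the
direct route to the theorem, including the choice of a coupling that does not lose
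this factor of two.

\section{Problem Formulation}\label{sect:setup}

\paragraph{Notation.}
Logarithms are natural, and densities are with respect to Lebesgue measure. The
$i$th coordinate of a parameter vector $w$ is $w_i$. All functions are assumed to
be jointly measurable in their arguments.

\subsection{Bayesian Learning of Realizable Models}

A realizable model is a family of classifiers $f_w:\mathcal{X}\to\{0,1\}$, indexed
by $w\in\mathcal{W}\subset\R^{d_w}$, together with an input distribution $P_X$ and
a prior. The parameter $W$ has prior density $p$ and differential entropy
$h(W)=-\E\log p(W)$. The inputs $X^n=(X_1,\dots,X_n)$ are i.i.d.\ from $P_X$ and
independent of $W$. The training set is $Z^n=(X_j,f_W(X_j))_{j\le n}$.

A \emph{learning rule} computes a classifier $G$ from $Z^n$ and a random seed $U$
that is independent of $(W,X^n)$. It is a \emph{plug-in} (or parametric) rule if
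$G=f_{\widehat W}$ for an estimate $\widehat W$ computed from $(Z^n,U)$. The
distance
\[
  \rho(f,g):=P_X\{x: f(x)\ne g(x)\}
\]
satisfies the triangle inequality. Since $f_W$ makes no errors, the Bayes risk and
the excess Bayes risk under 0-1 loss are both equal to
\[
  E_n:=\E\,\rho(f_W,G).
\]

\subsection{Sensitivity and Growth}

We use the sensitivity hypothesis of \citet{NB21} without change.

\begin{definition}[$\mu$-sensitivity in expectation]\label{def:sens}
Let $\mu>0$. The family $(f_w)$ is \emph{$\mu$-sensitive in expectation} if
\begin{equation}\label{eq:sens}
  \mu\,\E\|W-V\|_\infty\le \E\,\rho(f_W,f_V)
\end{equation}
whenever $V$ is a random element of $\mathcal{W}$ whose conditional law given $W$
is absolutely continuous.
\end{definition}

\begin{definition}[Growth function]
Let $N_n$ be the largest number of labelings $(f_w(x_1),\dots,f_w(x_n))$,
$w\in\mathcal{W}$, that the family produces on any $n$ inputs.
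\end{definition}

If the family has VC dimension $\dvc\ge1$, then Sauer's lemma
(\citealp{Sauer72}; see Appendix~\ref{app:sauer}) gives
\begin{equation}\label{eq:sauer}
  N_n\le (en/\dvc)^{\dvc}\qquad\text{for } n\ge\dvc .
\end{equation}

\section{Risk Bounds by Counting}\label{sect:main}

\begin{theorem}\label{thm:main}
If a realizable model is $\mu$-sensitive in expectation, then every learning rule
satisfies
\begin{equation}\label{eq:main}
  E_n\ \ge\ \frac{\mu}{2e}\left(\frac{e^{h(W)}}{N_n}\right)^{1/d_w}.
\end{equation}
In particular, if the VC dimension is $\dvc$ and $n\ge\dvc$, then
\begin{equation}\label{eq:main.vc}
  E_n\ \ge\ \left(\frac{\dvc}{en}\right)^{\dvc/d_w}\frac{\mu}{2e}\,
  \exp\bigl(h(W)/d_w\bigr).
\end{equation}
\end{theorem}

For plug-in rules, \eqref{eq:main.vc} is the main result of \citet{NB21}, stated as
the corollary in their Section~5.\footnote{The numerator $\dvc$ is printed there as
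$d$. Their derivation and their stated rate $\Omega(\dvc/n)$ show that $\dvc$ is
meant.} It gives the rate $\Omega(\dvc/n)$ when $d_w=\dvc$. Because
Theorem~\ref{thm:main} allows all classifiers, it also bounds the minimum excess
risk of \citet{XR20}.

\section{Bounding the Parameter Error}\label{sect:count}

The idea is that $N_n$ cubes of side $2\delta$ cover a volume of at most
$N_n(2\delta)^{d_w}$. The next lemma is the average-case form of this fact, with
$e^{h(W)}$ in the role of the volume.

\begin{lemma}[Counting]\label{lem:count}
Let $V\in\R^{d_w}$ be a function of $(Z^n,U)$, and let $\delta>0$ satisfy
$\E|W_i-V_i|\le\delta$ for every $i$. Then $e^{h(W)}\le N_n(2e\delta)^{d_w}$.
\end{lemma}

\begin{proof}
Put $T:=e^{-\|W-V\|_1/\delta}/p(W)$. Given $(X^n,U)$, the parameter $W$ still has
density $p$, while $V$ ranges over a set $A$ of at most $N_n$ points, one for each
labeling. The density cancels, so
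\[
  \E[T\mid X^n,U]\ \le\ \sum_{v\in A}\int_{\R^{d_w}}e^{-\|w-v\|_1/\delta}\,dw
  \ \le\ N_n(2\delta)^{d_w}.
\]
Since $\E\|W-V\|_1\le d_w\delta$, Jensen's inequality gives
\[
  e^{h(W)-d_w}\ \le\ e^{\E\log T}\ \le\ \E T\ \le\ N_n(2\delta)^{d_w}.\qedhere
\]
\end{proof}

Suppose for a moment that \eqref{eq:sens} may be applied to the estimate
$\widehat W$, as is done in the original proof. This is legitimate, for instance,
if $\rho(f_w,f_v)\ge\mu\|w-v\|_\infty$ for all $w,v$, which is how sensitivity is
verified in both examples of \citet{NB21}. Then their bound is already proved: take
$V=\widehat W$ in Lemma~\ref{lem:count}, let $\delta\downarrow E_n/\mu$, and insert
\eqref{eq:sauer}.

\section{Bounding the Risk of Arbitrary Classifiers}\label{sect:median}

In general the law of $\widehat W$ given $W$ need not be absolutely continuous, and
then \eqref{eq:sens} can fail for $V=\widehat W$; see Section~\ref{sect:example}.
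We therefore apply Lemma~\ref{lem:count} to the posterior median.

\begin{lemma}[Posterior median]\label{lem:median}
Let $(f_w)$ be $\mu$-sensitive in expectation. Let $S$ be any observation such that
the posterior $P_{W|S}$ almost surely has a density, and let $m_i=m_i(S)$ be the
smallest posterior median of $W_i$. Then for every classifier $G$ computed from $S$
and every $i$,
\[
  \mu\,\E|W_i-m_i|\le\E\,\rho(f_W,G).
\]
\end{lemma}

\begin{proof}
The hyperplane $\{w_i=m_i\}$ splits the posterior into two halves of mass $1/2$.
Given $(W,S)$, draw $W'$ from the posterior conditioned on the half that does not
contain $W$. Given $S$, each half is chosen with probability $1/2$, so $(W',S)$ has
the same law as $(W,S)$. The law of $W'$ given $W$ is a mixture of laws with
densities, so \eqref{eq:sens} applies to $W'$. As $m_i$ lies between $W_i$ and
$W'_i$,
\begin{align*}
  2\mu\,\E|W_i-m_i| = \mu\,\E|W_i-W_i'|
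  &\le \E\,\rho(f_W,f_{W'})\\
  &\le \E\,\rho(f_W,G)+\E\,\rho(f_{W'},G)=2\,\E\,\rho(f_W,G).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=(Z^n,U)$. The labelings of $X^n$ partition $\mathcal{W}$ into finitely many
cells, and $W$ almost surely lies in a cell of positive prior mass. The posterior
is the prior conditioned on that cell, so it has a density. By
Lemma~\ref{lem:median}, we have $0<\E|W_i-m_i|\le E_n/\mu$ for every $i$.
Lemma~\ref{lem:count} with $V=(m_1,\dots,m_{d_w})$ and $\delta=E_n/\mu$ now gives
\eqref{eq:main}, and \eqref{eq:sauer} gives \eqref{eq:main.vc}.
\end{proof}

\subsection{Example: Thresholds on $[0,1]$}\label{sect:example}

Let $f_w(x)=\mathbb{I}[x\ge w]$, with $X$ and $W$ uniform on $[0,1]$. Here $\mu=1$,
$h(W)=0$ and $N_n=n+1$, so \eqref{eq:main} reads $E_n\ge 1/(2e(n+1))$. This is
within a factor $e$ of the truth. Indeed, the posterior is uniform on an interval
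of expected length $2/(n+2)$. The best classifier thresholds at its midpoint, and
has risk $1/(2(n+2))$.

To see why Lemma~\ref{lem:median} is needed, redefine $f_v$ for rational $v$ to be
the threshold at $1-v$. The VC dimension is still one. Definition~\ref{def:sens}
still holds with $\mu=1$, because $W$ and $V$ there are almost surely irrational.
Now let the learner find a rational threshold $q$ consistent with the data and
output $\widehat W=1-q$. Then $E_n\to0$ while $\E|W-\widehat W|\to1/2$, so
\eqref{eq:sens} fails for this estimate. Theorem~\ref{thm:main} covers it
nonetheless.

\section{Noisy Labels}\label{sect:noise}

Suppose each label $Y=f_W(X)$ is replaced by a noisy label $\widetilde Y$, drawn
independently for each sample from a distribution that depends only on $(X,Y)$. The
randomness that corrupts the training labels can be made part of the seed $U$. A
rule trained on noisy labels is thus a learning rule in the sense of
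Section~\ref{sect:setup}, and Theorem~\ref{thm:main} bounds its risk on clean test
data.

For noisy test data, let $\eta_w(x):=\PP[\widetilde Y=1\mid X=x,W=w]$, and let
$\tilde f_w:=\mathbb{I}[\eta_w>1/2]$ be the best classifier when $w$ is known. The
excess Bayes risk is
\[
  \widetilde E_n:=\PP[G(X)\ne\widetilde Y]-\PP[\tilde f_W(X)\ne\widetilde Y].
\]
The following corollary contains the margin bound of \citet[Section~7.2]{NB21}.

\begin{corollary}
Suppose that $|2\eta_w(x)-1|\ge t>0$ for all $x$ and $w$, and that $(\tilde f_w)$ is
$\mu$-sensitive in expectation. Then \eqref{eq:main} and \eqref{eq:main.vc} hold for
$\widetilde E_n$ with $\mu t$ in place of $\mu$, where $N_n$ and $\dvc$ refer to the
clean family $(f_w)$.
\end{corollary}

\begin{proof}
Disagreeing with $\tilde f_w$ at $x$ raises the error probability at $x$ by
$|2\eta_w(x)-1|$. Hence $\widetilde E_n\ge t\,\E\,\rho(\tilde f_W,G)$.
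Lemma~\ref{lem:median}, applied to $(\tilde f_w)$ and $S=(Z^n,U)$, gives
$\E|W_i-m_i|\le\widetilde E_n/(\mu t)$ for every $i$. Apply Lemma~\ref{lem:count} as
before.
\end{proof}

\section{Conclusion}

The Nokleby--Beirami bound holds because a learner has at most $N_n$ possible
outputs, and $N_n$ points cannot closely approximate a parameter of large entropy.
One application of Jensen's inequality makes this precise. Passing to the posterior
median makes the argument valid under the sensitivity hypothesis as stated, for
every classifier, with the original constant.

\appendix

\section{Proof of Sauer's lemma}\label{app:sauer}

We recall the standard induction showing that every nonempty $F\subset\{0,1\}^n$
shatters at least $|F|$ sets of coordinates, a formulation due to \citet{Pajor85}.
A single vector shatters the empty set. If $|F|>1$, split $F$ into nonempty parts
$F_0,F_1$ according to some coordinate $j$. Neither part shatters a set containing
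$j$. A set shattered by either part is shattered by $F$, and if $B$ is shattered by
both parts, then $F$ also shatters $B\cup\{j\}$. By induction, $F$ shatters at least
$|F_0|+|F_1|=|F|$ sets.

If $F$ is the set of labelings of $n\ge\dvc$ inputs, its shattered sets have size at
most $\dvc$. Therefore
\[
  N_n\le\sum_{j=0}^{\dvc}\binom nj
  \le\Bigl(\frac n{\dvc}\Bigr)^{\dvc}\Bigl(1+\frac{\dvc}n\Bigr)^n
  \le\Bigl(\frac{en}{\dvc}\Bigr)^{\dvc}.
\]

\section{Bounds on $R(D)$}\label{app:rd}

Our proof bypasses the rate-distortion theorem of \citet[Section~4]{NB21}, but
Lemma~\ref{lem:median} also justifies its realizable case under
Definition~\ref{def:sens}. Consider a model $p(y|x,w)$ with any finite label set,
let $f_w(x)$ be the most likely label, and let
$L(w):=\sup_x[1-\max_y p(y|x,w)]$. For $D>0$, let $R(D)$ be the infimum of
$I(W;\widehat W)$ over all $\widehat W$ for which $f_{\widehat W}$ has expected
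excess 0-1 loss at most $D$.

\begin{corollary}
Suppose that $(f_w)$ is $\mu$-sensitive in expectation, that $h(W)$ is finite, and
that $L(W)\le L$ almost surely for a constant $L<1/2$. (In the realizable case,
$L=0$.) Then
\begin{equation}\label{eq:rd}
  R(D)\ge\left[h(W)-d_w\log\frac{2eD}{(1-2L)\mu}\right]^+ .
\end{equation}
\end{corollary}

\begin{proof}
Take an admissible $S=\widehat W$ with $I(W;S)<\infty$. The posterior is then almost
surely absolutely continuous with respect to the prior, so it has a density
$p(w|S)$. Each disagreement with $f_W$ costs at least $1-2L$ in excess loss.
Lemma~\ref{lem:median}, whose proof does not use that labels are binary, gives
$\E|W_i-m_i|\le\delta:=D/((1-2L)\mu)$. The variable
$T:=e^{-\|W-m\|_1/\delta}/p(W|S)$ has $\E T\le(2\delta)^{d_w}$. By Jensen's
inequality, $h(W)-I(W;S)-d_w\le\E\log T\le d_w\log(2\delta)$. Together with
$I(W;S)\ge0$, this is the claim.
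\end{proof}

For non-realizable models, \citet{NB21} state \eqref{eq:rd} with the mean $\E L(W)$
in place of the uniform bound $L$. That version is false. Take the ordinary
thresholds of Section~\ref{sect:example}, and flip each label with probability
$(1-t_w)/2$, where $t_w=1$ for $w\le1/2$ and $t_w=1/32$ for $w>1/2$. Then $\mu=1$,
$h(W)=0$, $1-2\,\E L(W)>1/2$, and the excess loss of $v$ under $w$ is $t_w|w-v|$.
Divide $[0,1/2]$ into $16$ equal cells. Let $\widehat W$ be the midpoint of the cell
containing $W$ if $W\le1/2$, and let $\widehat W=1$ otherwise. The expected excess
loss is $1/256+1/256=1/128$, and
\[
  I(W;\widehat W)=\log2+\tfrac12\log16=\log 8 .
\]
The version with the mean would give $R(1/128)\ge\log(32/e)>\log8$, a contradiction.
Their realizable and margin risk bounds use only a uniform bound on $L(w)$, so they
are unaffected.

\end{document}
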